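\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmone}{\{-1,+1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{On Error Correction in Associative Memories at Full Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent network of $n$ threshold neurons can have about $2n$ random patterns as fixed points, and no more. To serve as a memory, it must also restore a pattern from a corrupted copy. We show that this second requirement costs no capacity. For every $\epsilon>0$, a convex learning rule stores $(2-\epsilon)n$ random patterns so that every state within distance $\Omega_\epsilon(n)$ of a pattern converges exactly to it in $O(\log\log n)$ rounds. The errors may be chosen by an adversary who knows the network. The result extends to dense associative memories: neurons of any fixed degree $p$ store $(2-\epsilon)\binom{n-1}{p}$ patterns with the same guarantee, and the constant $2$ is again optimal.
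\end{abstract}

\section{Introduction}

An associative memory stores patterns $\xi^1,\dots,\xi^m\in\pmone^n$ in the weights of a recurrent network~\cite{Hopfield}. Each neuron repeatedly resets itself to the sign of a weighted sum of the others. The weights should make every pattern a fixed point, and should draw nearby states back to it. The standard benchmark takes the patterns to be independent and uniformly random.

The first requirement is well understood. It asks each neuron to solve a linear classification problem with $m$ randomly labeled examples, which is possible up to $m\approx 2n$~\cite{Cover,Gardner88,ST}. This is the Cover--Gardner capacity.

Much less has been proved about the second. The Hebb rule corrects a linear number of worst-case errors, but it recalls exactly only $O(n/\log n)$ patterns~\cite{MPRV,KP}. The projection rule needs linearly independent patterns, and so stops at $m=n$. Gardner proposed to obtain error correction at higher loads by asking every neuron to classify with a margin, and simulations and heuristic calculations have supported this since the 1980s~\cite{Gardner88,Forrest,KA,KNM}. A margin alone does not give a proof. With weights of size $1/\sqrt n$ and a constant margin, an adversary can fool any chosen neuron by flipping $O(\sqrt n)$ of its inputs. With a linear budget the adversary fools many neurons, and their mistakes feed the next round. This leaves the question: {\em Can a network loaded up to the Cover--Gardner capacity correct a constant fraction of errors?}

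The same issue arises for dense associative memories, whose neurons threshold a polynomial of degree $p$~\cite{VB,KH}. Here a neuron has $\binom{n-1}{p}$ weights, and counting limits it to two patterns per weight. {\em Can this limit be reached with error correction, by an efficient learning rule?}

We answer both questions affirmatively.

\begin{thm}[Informal]
Fix $p\ge1$ and $\epsilon\in(0,1)$. There is a polynomial-time learning rule that stores $(2-\epsilon)\binom{n-1}{p}$ random patterns in a network of degree $p$ with the following guarantee. With high probability, every state that differs from a pattern in at most $\mathrm{poly}(\epsilon)\cdot n$ positions reaches that pattern exactly in $O(\log\log n)$ rounds. With $2+\epsilon$ in place of $2-\epsilon$, with high probability no network of degree $p$ even has all the patterns as fixed points.
\end{thm}

To our knowledge, no linear radius of attraction was previously proved at any load above one pattern per weight, even for $p=1$.

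\subsection{Results and Techniques}

Consider one neuron with $d$ weights. Its training set is a matrix $X\in\pmone^{m\times d}$ of features and a vector $y$ of labels. We train it by a variant of the support vector machine, in which a barrier keeps every margin between $1$ and a large constant. Call the resulting weight vector $w(y)$. Our main technical result says that $w(y)$ has no preferred direction, even after $X$ is fixed.

\begin{thm}[Informal]
Let $m\le(2-\epsilon)d$. For most $X$, and then for every unit vector $v$, the random variable $\sqrt d\,\ip{w(y)}{v}$ has subgaussian moments over the choice of $y$, up to order $d^{\Omega(1)}$.
\end{thm}

The order of the quantifiers is what makes this useful. We split the neurons into a constant number of blocks and omit the connections inside each block, which loses an arbitrarily small fraction of the weights. The neurons of a block then share one matrix $X$ and have independent labels. A fixed set of $k$ errors therefore fools them independently, each with very small probability. This is enough for a union bound over all $\binom nk$ error sets.

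We prove the moment bound from three deterministic conditions. The {\bf hereditary condition} controls the norms of weighted sums of examples, over all subsets of the examples. The {\bf margin condition} says that the margin constraints can be met approximately. The {\bf cavity condition} says that no example is unusually aligned with the solution computed without it.

Under the first two conditions, the optimality equations show that flipping one label moves $w$ by $O(1/\sqrt d)$. This is not enough, since the $m$ possible moves might all point the same way. The Single Flip Lemma shows that, under all three conditions, the {\em matrix} of these $m$ moves has operator norm $O(1/\sqrt d)$. A moment inequality on the cube then gives the theorem.

As in Gardner's model, the weights need not be symmetric. We do not analyze the unsmoothed maximum-margin rule, and we have not optimized the power of $\epsilon$ in the radius.

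Section~\ref{sec:prelims} defines the model, the rule and the conditions. Section~\ref{sec:flip} proves the Single Flip Lemma. Sections~\ref{sec:margin} and~\ref{sec:her} establish the margin and hereditary conditions, and Section~\ref{sec:moments} derives the moment bound. Section~\ref{sec:apps} applies it to networks.

\subsection{Related Work}

For the Hebb rule, McEliece et al.~\cite{MPRV} determined the capacity for exact recall. Koml\'os and Paturi~\cite{KP} handled worst-case errors by showing that every small error set shrinks, which is also the form of our guarantee. At small linear loads the Hebb rule retrieves patterns only approximately~\cite{Newman,KP}; see~\cite{Stojnic} for recent work in that regime. The projection rule is studied in~\cite{KS,VP,Dembo}.

Gardner's formula for the capacity at a given margin was proved by Shcherbina and Tirozzi~\cite{ST}. It concerns fixed points only. Basins of attraction at such loads were studied numerically and by one-step calculations in~\cite{Forrest,KA,KNM}, and by the replica method for extremely diluted networks in~\cite{Gardner89}. For degree $p$, Venkatesh and Baldi~\cite{VB} showed that the fixed-point capacity has order $n^p/p!$.

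Our proof uses several known techniques. Talwar~\cite{Talwar} controls the effect of flipped labels on a margin classifier by combining first-order optimality with norm bounds over all subsets of examples, and our stability estimates use the same combination. The leave-one-out approximation in Section~\ref{sec:flip} follows El Karoui~\cite{EK}. The row-by-row comparison in Section~\ref{sec:margin} follows Montanari and Saeed~\cite{MS}. The bound in Section~\ref{sec:her} and its halving argument are due to Gu\'edon et al.~\cite{GLPT}; we include a proof of the case we need.

\section{Preliminaries}\label{sec:prelims}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_q$ for the $\ell_q$ norm, and $\|Z\|_{L^q}=(\E|Z|^q)^{1/q}$. The restriction of a vector $u$ to a set $T$ is $u_T$, and $\circ$ is the entrywise product. We set $\sign(0)=+1$.

Throughout, $p\ge1$ and $\epsilon\in(0,1)$ are fixed, and $\gamma=1/(60p)$. The letter $C$ denotes a positive quantity, which may change from line to line, that is at most $(2/\epsilon)^{a}$ for some $a$ depending only on $p$. Dimensions are assumed large in terms of $p$ and $\epsilon$.

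\medskip\noindent{\bf Networks: }
A network of degree $p$ has states $s\in\pmone^n$. Neuron $i$ is updated by
\[
s_i\leftarrow\sign\Big(\sum_{I\subseteq[n]\setminus\{i\},\ |I|=p}w_{i,I}\prod_{j\in I}s_j\Big).
\]
The case $p=1$ is the classical network. A {\em schedule} is an ordered partition of the neurons into groups. In one {\em round} the groups are updated in order, the neurons of a group simultaneously. This includes both parallel and sequential dynamics.

\medskip\noindent{\bf One neuron: }
For $s\in\pmone^N$, let $\chi(s)\in\pmone^d$ list the $d=\binom Np$ products of $p$ distinct coordinates. A {\em random training set} is a pair $(X,y)$, where the rows $x_1,\dots,x_m$ of $X$ are independent copies of $\chi(s)$ for uniform $s$, and $y\in\pmone^m$ is uniform and independent of $X$. Until Section~\ref{sec:apps} we assume $m\le(2-\epsilon)d$. We write $y^\mu$ for $y$ with its $\mu$th entry flipped.

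\medskip\noindent{\bf The learning rule: }
Let $r=2500/\epsilon^2$. The weight vector $w(y)$ is the solution of the strongly convex program
\begin{equation}\label{eq:rule}
\begin{aligned}
\text{minimize}\quad&\frac d2\|w\|^2-\sum_{\mu}\sqrt{\big(y_\mu\ip w{x_\mu}-1\big)\big(2r+1-y_\mu\ip w{x_\mu}\big)}\\
\text{subject to}\quad&1\le y_\mu\ip w{x_\mu}\le 2r+1\quad\text{for all }\mu .
\end{aligned}
\end{equation}
To state its optimality conditions, put $G=XX^\top/d$ and
\[
h(s)=\frac{s}{\sqrt{1+s^2}},\qquad \Psi(t)=Gt+r\,h(t)\quad(t\in\R^m),
\]
where $h$ acts coordinatewise. Note that $h'(s)=(1+s^2)^{-3/2}$ and $|h''|\le1$.

\medskip\noindent{\bf The conditions: }
Let $c_0\le1\le C_0$ be the constants, depending only on $p$, supplied by Theorem~\ref{thm:her}. Put $C_1=(2C_0+2)/\sqrt{c_0}$.

\begin{defn}
$X$ satisfies the {\em hereditary condition} if $\|X\|\le C_0\sqrt d$, and $\|X^\top u\|\ge\frac12\sqrt d\,\|u\|$ for every $u$ with at most $c_0d$ nonzero entries.
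\end{defn}

Under this condition, the triangle inequality gives
\begin{equation}\label{eq:split}
\|u\|\le \frac{2}{\sqrt d}\|X^\top u\|+(2C_0+1)\|u_{T^c}\|\qquad\text{for all $u$ and all $T$ with }|T|\le c_0d .
\end{equation}
For $T=\{\mu:|u_\mu|>\|u\|_1/(c_0d)\}$ we have $\|u_{T^c}\|\le\|u\|_1/\sqrt{c_0d}$, so
\begin{equation}\label{eq:kashin}
\sqrt d\,\|u\|\le C_1\big(\|X^\top u\|+\|u\|_1\big).
\end{equation}

\begin{defn}
$(X,y)$ satisfies the {\em margin condition} if there are $w_0\in\R^d$ and $z\in\R^m$ with $\|w_0\|\le2r$, with $y_\mu z_\mu\in[3,2r-1]$ for all $\mu$, and with $\|Xw_0-z\|\le\sqrt d/C_1$.
\end{defn}

Both conditions are preserved when examples are deleted. The next lemma is proved in Appendix~\ref{app:opt}. Let $K=(2r+1)^2+2r$.

\begin{lem}\label{lem:opt}
Under the hereditary and margin conditions, the equation
\begin{equation}\label{eq:kkt}
\Psi(t)=(r+1)y
\end{equation}
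has a unique solution $t=t(y)$. Program~\eqref{eq:rule} is feasible and $w(y)=X^\top t(y)/d$. Moreover $\|t(y)\|_1\le Kd$ and $\|w(y)\|\le2\sqrt K$.
\end{lem}

Assume these two conditions and fix $\mu$. Let $\tilde X,\tilde y,\tilde G,\tilde\Psi,\tilde t,\tilde w$ be the objects above for the training set with example $\mu$ deleted. Define
\[
\tilde H=\tilde G+r\diag(h'(\tilde t)),\qquad g=\tilde Xx_\mu/d,\qquad b=\tilde H^{-1}g .
\]

\begin{defn}
$(X,y)$ satisfies the {\em cavity condition} if $|\ip{\tilde w}{x_\mu}|\le d^{1/20}$ and $\|b\|_\infty\le d^{-9/20}$ for every $\mu$. We call $(X,y)$ {\em good} if it satisfies all three conditions, and every $(X,y^\mu)$ satisfies the margin condition.
\end{defn}

\noindent{\bf Probabilistic tools: }
We use four known results. In them, $x=\chi(s)$ for uniform $s$. Note that $\E xx^\top=I$ and $\|x\|^2=d$.

\begin{fact}[Hypercontractivity~\cite{Bonami}]\label{f:hyp}
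For $q\ge2$ and $v\in\R^d$, we have $\|\ip xv\|_{L^q}\le q^{p/2}\|v\|$.
\end{fact}

\begin{fact}[Moment Efron--Stein inequality~\cite{BBLM}]\label{f:es}
Let $Z$ be a function of independent random variables, and let $Z'_\mu$ be its value when the $\mu$th variable is resampled. For $q\ge2$,
\[
\|Z-\E Z\|_{L^q}\le4\sqrt q\,\Big\|\Big(\sum_\mu(Z-Z'_\mu)^2\Big)^{1/2}\Big\|_{L^q}.
\]
\end{fact}

\begin{fact}[Gordon~\cite{Gordon}]\label{f:gordon}
Let $A\in\R^{m\times d}$ and $\mathsf g\in\R^m$ have independent standard Gaussian entries, and let $\mathcal E$ be a closed subset of the unit sphere of $\R^m$. For $\tau>0$, with probability at least $1-e^{-\tau^2/2}$,
\[
\min_{a\in\mathcal E}\|A^\top a\|\ge\sqrt{d-1}-\E\max_{a\in\mathcal E}\ip{\mathsf g}a-\tau .
\]
\end{fact}

For $p=1$, let $\nu(w)=\|w\|_\infty$. For $p\ge2$, view $w\in\R^d$ as a symmetric $p$-tensor on $[N]$ that vanishes on repeated indices. Let $\nu(w)$ be the largest operator norm of its $N^j\times N^{p-j}$ flattenings $M_j$, $1\le j<p$. In both cases $\nu$ is a norm.

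\begin{fact}[Central limit theorem~\cite{NPR}]\label{f:clt}
If $\|w\|\to\sigma$ and $\nu(w)\to0$ as $N\to\infty$, then $\ip wx$ converges in law to $\mathcal N(0,\sigma^2)$.
\end{fact}

For $p=1$ this is Lindeberg's theorem. For $p\ge2$, the hypothesis in~\cite{NPR} is that the contraction norms $\|M_j^\top M_j\|_F$ tend to zero, and these are at most $\sqrt{p!}\,\nu(w)\|w\|$.

\section{The Single Flip Lemma}\label{sec:flip}

The matrix $G$ is singular when $m>d$, and $h'$ is close to zero at large arguments. We first show that $\Psi$ is nevertheless stably invertible. The reason is that few coordinates of $t$ are large, and on few coordinates the hereditary condition applies.

\begin{lem}\label{lem:stable}
Let $X$ satisfy the hereditary condition, and let $\|t\|_1,\|t'\|_1\le2Kd$. Then
\[
G+r\diag(h'(t))\succeq I/C\qquad\text{and}\qquad\|t'-t\|\le C\,\|\Psi(t')-\Psi(t)\|.
\]
\end{lem}
\begin{proof}
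We have $\Psi(t')-\Psi(t)=(G+\Lambda)(t'-t)$, where $\Lambda$ is diagonal and $\Lambda_{\mu\mu}$ is the average of $rh'$ between $t_\mu$ and $t'_\mu$. Let $T$ be the set of $\mu$ with $\max(|t_\mu|,|t'_\mu|)>4K/c_0$. Then $|T|\le c_0d$, and $\Lambda_{\mu\mu}\ge1/C$ outside $T$. Squaring~\eqref{eq:split} gives, for every $u$,
\[
\|u\|^2\le8\,u^\top Gu+C\|u_{T^c}\|^2\le C\,u^\top(G+\Lambda)u .
\]
This proves the second claim, and the case $t'=t$ proves the first.
\end{proof}

\begin{lem}[Single Flip Lemma]\label{lem:flip}
If $(X,y)$ is good, then for every $v\in\R^d$,
\[
\sum_{\mu=1}^m\ip{w(y^\mu)-w(y)}{v}^2\le\frac Cd\|v\|^2 .
\]
\end{lem}
\begin{proof}
Let $t=t(y)$ and $\delta^\mu=t(y^\mu)-t$, and let $\Delta$ be the matrix with columns $\delta^\mu$. By Lemma~\ref{lem:opt}, the sum in question is $\|\Delta^\top Xv\|^2/d^2$. Since $\|X\|\le C_0\sqrt d$, it suffices to prove $\|\Delta\|\le C$. By~\eqref{eq:kkt},
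\begin{equation}\label{eq:flip}
\Psi(t+\delta^\mu)-\Psi(t)=-2(r+1)y_\mu e_\mu ,
\end{equation}
so Lemma~\ref{lem:stable} gives $\|\delta^\mu\|\le C$.

\medskip\noindent{\bf Step 1: A flip has little effect on any other coordinate.}
Fix $\mu$, and let the subscript $-\mu$ delete coordinate $\mu$. We show that
\begin{equation}\label{eq:deloc}
\|\delta^\mu_{-\mu}\|_4\le Cd^{-3/20}.
\end{equation}
Extend $\tilde t$ by a zero in position $\mu$. The resulting vector satisfies all the equations~\eqref{eq:kkt} except the $\mu$th, where the left side is $\ip{\tilde w}{x_\mu}$. By Lemma~\ref{lem:stable} and the cavity condition, $|t_\mu|\le Cd^{1/20}$.

The other coordinates of $t$ satisfy
\[
\tilde\Psi(t_{-\mu})=(r+1)\tilde y-t_\mu g .
\]
Compare $t_{-\mu}$ with $\hat t=\tilde t-t_\mu b$. We have $\|t_\mu b\|_\infty\le Cd^{-2/5}$, so $\|\hat t\|_1\le2Kd$. Since $\tilde Hb=g$, Taylor's theorem gives
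\[
\tilde\Psi(\hat t)=(r+1)\tilde y-t_\mu g+e,\qquad\|e\|\le r\sqrt m\,\|t_\mu b\|_\infty^2\le Cd^{-3/10}.
\]
Lemma~\ref{lem:stable}, applied to $\tilde X$, yields $\|t_{-\mu}-\hat t\|\le Cd^{-3/10}$. Hence
\[
\|t_{-\mu}-\tilde t\|_4\le\|t_{-\mu}-\hat t\|+m^{1/4}\|t_\mu b\|_\infty\le Cd^{-3/20}.
\]
The vectors $\tilde t,\tilde w,g,b$ do not depend on $y_\mu$, so the same bound holds with $t(y^\mu)$ in place of $t$. The triangle inequality proves~\eqref{eq:deloc}.

\medskip\noindent{\bf Step 2: All the flips share one linearization.}
Let $H=G+r\diag(h'(t))$, so that $\|H^{-1}\|\le C$. Expanding~\eqref{eq:flip} around $t$ for every $\mu$ gives
\[
H\Delta=\Theta+E .
\]
Here $\Theta$ is diagonal, with $|\Theta_{\mu\mu}|\le2(r+1)+r\|\delta^\mu\|^2\le C$. The matrix $E$ has zero diagonal and satisfies $|E|\le r\,\Delta\circ\Delta$ entrywise. Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1=H^{-1}\Theta$ and $\Delta_2=H^{-1}E$. Then $\|\Delta_1\|\le C$. By~\eqref{eq:deloc}, each column of $E$, and hence of $\Delta_2$, has norm at most $Cd^{-3/10}$.

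We now substitute this decomposition into the bound on $E$:
\[
|E|\le2r\,(\Delta_1\circ\Delta_1+\Delta_2\circ\Delta_2)\quad\text{entrywise.}
\]
The matrix $\Delta_1\circ\Delta_1$ is nonnegative, and all its row and column sums are at most $\|\Delta_1\|^2$. Its operator norm is therefore at most $C$. For the other term,
\[
\|\Delta_2\circ\Delta_2\|_F^2\le\sum_\mu\|\Delta_2e_\mu\|^4\le Cm\,d^{-6/5}\le C .
\]
Entrywise domination by a nonnegative matrix implies domination in operator norm, so $\|E\|\le C$. Thus $\|\Delta\|\le\|H^{-1}\|(\|\Theta\|+\|E\|)\le C$.
\end{proof}

\begin{remark}
The proof uses both of the changes we made to the support vector machine. The upper limit on the margins makes a label flip a bounded change in the right side of~\eqref{eq:kkt}. The barrier makes $\Psi$ smooth, so that the error $E$ is quadratic in $\Delta$.
\end{remark}

\section{Proving the Margin Condition}\label{sec:margin}

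This is the only place where the precise value $2$ of the capacity enters the construction.

\begin{thm}\label{thm:margin}
A random training set satisfies the margin condition except with probability $\exp(-d^{1/(10p)})$.
\end{thm}
\begin{proof}
Let $\ell(z)=\dist(z,[3,2r-1])^2$. For a matrix $A$ with rows $a_1,\dots,a_m$, define
\[
V(A)=\min_{\|w\|\le2r}\sum_\mu\ell(\ip{a_\mu}w).
\]
The margin condition says that $V\le d/C_1^2$ when $a_\mu=y_\mu x_\mu$.

\medskip\noindent{\bf Step 1: Gaussian rows.}
Let $A$ be standard Gaussian. Write $a_+$ and $a_-$ for the positive and negative parts of a vector $a$. Let $\theta=\epsilon/40$, and let $\mathcal E$ be the set of unit vectors $a\in\R^m$ with $\|a_-\|_1\le\theta^2\sqrt m$. For $a\in\mathcal E$,
\[
\ip{\mathsf g}a\le\|\mathsf g_+\|+\|(\mathsf g_--1/\theta)_+\|+\|a_-\|_1/\theta .
\]
Since $(z-1/\theta)_+\le\theta z^2$, we get
\[
\E\max_{a\in\mathcal E}\ip{\mathsf g}a\le\sqrt{m/2}+3\theta\sqrt m\le(1-\epsilon/8)\sqrt d .
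\]
By Fact~\ref{f:gordon}, with probability $1-o(1)$ we have $\|A^\top a\|\ge\epsilon\sqrt d/16\ge\theta^2\sqrt m$ on $\mathcal E$. In that case $\|A^\top a\|+\|a_-\|_1\ge\theta^2\|a\|_1$ for every $a\in\R^m$. As $2r-1\ge3/\theta^2$, it follows that
\[
2r\|A^\top a\|\ge3\|a_+\|_1-(2r-1)\|a_-\|_1\qquad\text{for all }a .
\]
So no hyperplane strictly separates $\{Aw:\|w\|\le2r\}$ from the box $[3,2r-1]^m$, and the two sets meet.

On the event that they meet, let $w^*$ be the shortest vector with $Aw^*$ in the box. Its direction is uniform, by rotation invariance. A uniform unit vector has $\nu\le N^{-1/3}$ with probability $1-o(1)$. For $p=1$ this is a union bound over coordinates. For $p\ge2$, each form $u^\top M_ju'$ with unit $u,u'$ is subgaussian at scale $O_p(d^{-1/2})$, and a union bound over $\frac14$-nets gives $\nu=O_p(\sqrt{N^{p-1}/d})=O_p(N^{-1/2})$. Thus with probability $1-o(1)$, the vector $w^*$ exists and lies in
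\[
\cW=\{w:\|w\|\le2r,\ \nu(w)\le2rN^{-1/3}\}.
\]
Define $\zeta>0$ by $20\zeta^2=C_1^{-2}$, and fix a $\zeta$-net $\cN\subseteq\cW$ of size at most $(6r/\zeta)^d$. Since $\|A\|\le3\sqrt d$ with probability $1-o(1)$,
\begin{equation}\label{eq:gauss}
\E\min_{w\in\cN}\sum_\mu\ell(\ip{a_\mu}w)\le9\zeta^2d+o(d).
\end{equation}
The exceptional event contributes $o(d)$ by Cauchy--Schwarz, because the sum has second moment $O(d^2)$ at any fixed $w\in\cN$.

\medskip\noindent{\bf Step 2: Replacing the rows.}
Let $\beta=\zeta^{-2}\log(6r/\zeta)$ and
\[
F(A)=-\frac1\beta\log\sum_{w\in\cN}\exp\Big(-\beta\sum_\mu\ell(\ip{a_\mu}w)\Big).
\]
The minimum over $\cN$ lies between $F$ and $F+\zeta^2d$. We replace the Gaussian rows by the rows $y_\mu x_\mu$ one at a time, and claim that each replacement changes $\E F$ by $o(1)$, uniformly.

Given the other rows, $F$ depends on the current row $a$ only through the additive term $-\beta^{-1}\log U(a)$, where
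\[
U(a)=\sum_{w\in\cN}\pi(w)\,e^{-\beta\ell(\ip aw)}\in(0,1]
\]
and $\pi$ is a probability vector determined by the other rows. Fix $j$, and consider any sequence of tuples $w_1,\dots,w_j\in\cW$ with $N\to\infty$. Pass to a subsequence along which their Gram matrices converge. By Fact~\ref{f:clt}, applied to linear combinations, $(\ip a{w_1},\dots,\ip a{w_j})$ has the same Gaussian limit under both laws of $a$. Hence the two values of $\E\prod_{i\le j}e^{-\beta\ell(\ip a{w_i})}$ differ by $o(1)$, uniformly over tuples. The two values of $\E U^j$ therefore differ by $o(1)$, uniformly in $\pi$.

By polynomial approximation on $[0,1]$, the same holds for $\E\max(\log U,-\tau)$, for any fixed $\tau$. By Jensen's inequality, $\E(\log U)^2\le\beta^2\max_{w\in\cN}\E\,\ell(\ip aw)^2=O(1)$ under both laws. So the truncation changes $\E\log U$ by $O(1/\tau)$. Letting $\tau\to\infty$ proves the claim. With~\eqref{eq:gauss}, we conclude that for the rows $y_\mu x_\mu$,
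\[
\E V\le10\zeta^2d+o(d)=\frac{d}{2C_1^2}+o(d).
\]

\medskip\noindent{\bf Step 3: Concentration.}
Let $V_\mu$ be the minimum with row $\mu$ omitted, attained at a vector $w_\mu$ that depends only on the other rows. Then $0\le V-V_\mu\le\ell(\ip{a_\mu}{w_\mu})$. By Fact~\ref{f:hyp}, the right side has $L^q$ norm at most $Cq^p$. Fact~\ref{f:es} and Minkowski's inequality give $\|V-\E V\|_{L^q}\le Cq^{p+1/2}\sqrt d$. For $q=d^{1/(10p)}$, Markov's inequality now yields $\Pr[V>d/C_1^2]\le(Cd^{-0.35})^q\le e^{-q}$.
\end{proof}

\section{Bounding Sums of Examples}\label{sec:her}

\begin{thm}\label{thm:her}
There are $c_0,C_0>0$, depending only on $p$, such that the matrix $X$ of a random training set satisfies the hereditary condition with probability $1-o(1)$.
\end{thm}
\begin{proof}
By adding independent rows, we may assume in this proof that $m$ is a power of two in $[2d,4d)$. Let $Q(s)$ be the maximum of $\ip{X^\top u}{X^\top v}$ over vectors $u,v$ of norm at most $1$ with disjoint supports of size at most $s$. By Fact~\ref{f:hyp}, $Q(1)\le d^{3/4}$ with probability $1-o(1)$.

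For $s=2,4,\dots,m$, let $\eta_s=s/(8m)$. Take an $\eta_s$-net of the unit ball on each set of $s$ coordinates, and let $\cN_s$ consist of all restrictions of these net points to subsets of coordinates. We can arrange that $|\cN_s|\le(48e\,m^2/s^2)^s$.

Call an index $\mu$ outside the support of $v$ {\em exceptional for $v$} if
\[
|\ip{x_\mu}{X^\top v}|>L(m/s)^{1/4}\|X^\top v\| .
\]
Condition on the rows in the support of $v$. By Fact~\ref{f:hyp} with $q=24$, the other indices are exceptional independently, each with probability $\kappa\le24^{12p}L^{-24}(s/m)^6$. For $L$ large in terms of $p$, the probability that some $v\in\cN_s$ has at least $s/2$ exceptional indices is at most
\[
|\cN_s|\,(2e\kappa m/s)^{s/2}\le\big(s/(2m)\big)^{s/2}.
\]
These bounds sum to $O(1/m)$. Assume that none of these events occurs.

Let $u,v\in\cN_s$ have disjoint supports. Restrict $u$ to the indices exceptional for $v$, obtaining $u'\in\cN_s$. Then restrict $v$ to the indices exceptional for $u'$. Since $\|u\|_1,\|v\|_1\le\sqrt s$, each restriction changes $\ip{X^\top u}{X^\top v}$ by at most $L(sm)^{1/4}\|X\|$. The final vectors have supports of size at most $s/2$. Every vector in the definition of $Q(s)$ is within $\eta_s$ of a point of $\cN_s$ supported inside its own support, so
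\[
(1-2\eta_s)\,Q(s)\le Q(s/2)+2L(sm)^{1/4}\|X\| .
\]
As $\prod_s(1-2\eta_s)\ge\frac12$, we get $Q(s)\le2d^{3/4}+26L(sm)^{1/4}\|X\|$.

Finally, let $u$ be a unit vector with at most $s$ nonzero entries, and let $P\subseteq[m]$ be uniformly random. Then
\[
\big|\|X^\top u\|^2-d\big|=4\,\big|\E_P\ip{X^\top u_P}{X^\top u_{P^c}}\big|\le8d^{3/4}+104L(sm)^{1/4}\|X\| .
\]
The choice $s=m$ gives $\|X\|\le C_0\sqrt d$. Taking $s$ to be a small enough multiple of $d$ then gives $\|X^\top u\|^2\ge d/4$.
\end{proof}

\section{From Single Flips to Random Labels}\label{sec:moments}

Let $\bar w(y)=w(y)$ if~\eqref{eq:rule} is feasible and $\|w(y)\|\le2\sqrt K$, and let $\bar w(y)=0$ otherwise. Call $X$ {\em typical} if
\[
\Pr_y[(X,y)\text{ is not good}]\le\exp(-d^{4\gamma}).
\]

\begin{thm}\label{thm:moments}
The matrix $X$ of a random training set is typical with probability $1-o(1)$. If $X$ is typical, then for every $v\in\R^d$ and every $2\le q\le2d^{2\gamma}$,
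\[
\big(\E_y|\ip{\bar w(y)}v|^q\big)^{1/q}\le C\sqrt{q/d}\;\|v\| .
\]
\end{thm}
\begin{proof}
We first check the cavity condition. Fix $\mu$, and condition on a pair $(\tilde X,\tilde y)$ that satisfies the hereditary and margin conditions. Then $\|\tilde w\|\le C$. The $j$th entry of $b$ is the inner product of $x_\mu$ with $\tilde X^\top\tilde H^{-1}e_j/d$, which has norm at most $C/\sqrt d$ by Lemma~\ref{lem:stable}. These vectors are independent of $x_\mu$. By Fact~\ref{f:hyp} with $q=d^{1/(12p)}$, each inequality in the cavity condition fails with probability at most $(Cd^{1/24-1/20})^q\le e^{-q}$.

Take a union bound over these inequalities, and apply Theorem~\ref{thm:margin} to $y$ and to each $y^\mu$. Since $4\gamma=1/(15p)$,
\[
\Pr[X\text{ satisfies the hereditary condition and }(X,y)\text{ is not good}]\le\exp(-2d^{4\gamma}).
\]
The first claim follows from Theorem~\ref{thm:her} and Markov's inequality.

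Now fix a typical $X$, and let $Z(y)=\ip{\bar w(y)}v$. Program~\eqref{eq:rule} is invariant under $(w,y)\mapsto(-w,-y)$, so $Z$ is odd and $\E Z=0$. The quantity $(\sum_\mu(Z(y)-Z(y^\mu))^2)^{1/2}$ is at most $C\|v\|/\sqrt d$ when $(X,y)$ is good, by Lemma~\ref{lem:flip}. It is always at most $C\sqrt d\,\|v\|$, and $(X,y)$ fails to be good with probability at most $\exp(-d^{4\gamma})\le d^{-q}$. Its $L^q$ norm is therefore at most $C\|v\|/\sqrt d$. Resampling a label either flips it or leaves it unchanged, so Fact~\ref{f:es} completes the proof.
\end{proof}

\section{Applications}\label{sec:apps}

\noindent{\bf Error Correction Below Capacity}

\smallskip
Let $m\le(2-\epsilon)\binom{n-1}p$. Split the neurons into $B=\lceil8p/\epsilon\rceil$ blocks of nearly equal size. A neuron reads only the $N\ge n/2$ neurons outside its block, so it has $d=\binom Np$ weights. For large $n$,
\[
d\ge\big(1-p/B-o(1)\big)\binom{n-1}p,\qquad\text{and hence}\qquad m\le(2-\epsilon/2)d .
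\]
Train neuron $i$ by~\eqref{eq:rule}, with $\epsilon/2$ in place of $\epsilon$. Its examples are the features $\chi(\xi^\mu)$ of the bits outside its block, and its labels are $(\xi^\mu_i)_{\mu\le m}$. We allow the stored weights to be any vector within distance $1/(4\sqrt d)$ of the optimum $w_i$. Appendix~\ref{app:opt} shows that $C\log d$ gradient steps find such a vector.

\begin{thm}[Error correction at full capacity]\label{thm:main}
For every $p\ge1$ and $\epsilon\in(0,1)$ there is $\rho\ge(\epsilon/2)^{O_p(1)}$ with the following property. Fix a schedule, draw $m\le(2-\epsilon)\binom{n-1}p$ independent uniform patterns, and train the network as above. With probability $1-o(1)$:
\begin{enumerate}
\item Every pattern is a fixed point.
\item For every pattern and every state at Hamming distance $k\le\rho n$ from it, the distance after one round is at most $k\,(k/n)^{\gamma}$, where $\gamma=1/(60p)$.
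\end{enumerate}
In particular, every such state reaches its pattern in $O_p(\log\log n)$ rounds.
\end{thm}
\begin{proof}
The neurons of a block share a matrix $X$. Given $X$, their label vectors are independent and uniform. By Theorem~\ref{thm:moments}, with probability $1-o(1)$ all $B$ matrices are typical and all $n$ training sets are good. Call this event $\mathcal G$. On $\mathcal G$ we have $w_i=\bar w_i$ and $\xi_i^\mu\ip{w_i}{\chi(\xi^\mu)}\ge1$ for all $i$ and $\mu$. Using the stored weights in place of $w_i$ changes any weighted sum by at most $\frac14$. This proves the first claim. It also shows that neuron $i$, updated at a state $s$, can output $-\xi^\mu_i$ only if
\begin{equation}\label{eq:fool}
|\ip{\bar w_i}{\chi(s)-\chi(\xi^\mu)}|\ge\tfrac12 .
\end{equation}

Suppose that $\mathcal G$ holds and the second claim fails for pattern $\mu$ and an initial error set $S$ of size $k\ge1$. Put $u=n/k$ and $l=\lfloor ku^{-\gamma}\rfloor+1$, so that $l\le k$. At least $l$ neurons output a wrong value during the round. Let $T$ consist of the first $l$ of them, breaking ties within a group by index.

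When $i\in T$ is updated, the set $S_i$ of wrong neurons consists of the members of $T$ in earlier groups and the members of $S$ in all other groups. So $S_i$ is determined by $(S,T)$, and $|S_i|\le2k$. The difference of feature vectors in~\eqref{eq:fool} is then a vector $v_i$ with entry $-2\chi(\xi^\mu)_I$ when $|I\cap S_i|$ is odd, and entry $0$ otherwise. It is determined by $(\mu,S,T)$ and the matrix of the block of $i$. At most a $2kp/N$ fraction of the sets $I$ meet $S_i$, so $\|v_i\|^2\le16pd/u$.

We now take a union bound over triples $(\mu,S,T)$. Fix one, choose a block that contains at least $l/B$ members of $T$, and condition on a typical matrix for that block. Let $q=u^{2\gamma}$. Then $q\le2d^{2\gamma}$, since $d\ge n/2$. By Theorem~\ref{thm:moments}, each $i\in T$ in this block satisfies
\[
\Pr\big[|\ip{\bar w_i}{v_i}|\ge\tfrac12\big]\le\big(C\sqrt{q/u}\big)^q\le e^{-q},
\]
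provided $q\ge2$ and $u^{1/2-\gamma}\ge eC$. These events are independent, so all of them occur with probability at most $e^{-ql/B}\le\exp(-ku^\gamma/B)$.

Choose $\rho\le\frac12$ so that the two provisos, and also $u^\gamma\ge4B\log(eu)$, hold for all $u\ge1/\rho$. This is possible with $\rho\ge(\epsilon/2)^{O_p(1)}$. For each $k$ there are at most $m\binom nk\binom nl\le m(eu)^{2k}$ triples. The probability that $\mathcal G$ holds and the second claim fails is therefore at most
\[
\sum_{1\le k\le\rho n}m\,(eu)^{2k}e^{-ku^\gamma/B}\le\sum_{1\le k\le\rho n}m\,e^{-ku^\gamma/(2B)}\le nm\,e^{-n^\gamma/(2B)}=o(1).
\]

Finally, after $j$ rounds the fraction of errors is at most $\rho^{(1+\gamma)^j}$. This is below $1/n$ for some $j=O_p(\log\log n)$.
\end{proof}

For $p=1$, this gives a classical network with any load $m/n$ bounded below $2$ and a linear radius of attraction against worst-case errors.

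\medskip\noindent{\bf Optimality of the Load}

\smallskip
The matching upper bound is the classical counting argument~\cite{Cover}, which we include for completeness.

\begin{prop}
Let $m\ge(2+\epsilon)\binom{n-1}p$. With probability $1-o(1)$, no network of degree $p$ has all $m$ random patterns as fixed points, even if thresholds and terms of lower degree are allowed.
\end{prop}
\begin{proof}
Condition on all bits of the patterns except the first. Polynomials of degree at most $p$ in the other bits form a space of dimension $D=(1+o(1))\binom{n-1}p$, so their signs form a class of VC dimension at most $D$. By Sauer's lemma they realize at most $\sum_{j\le D}\binom mj=o(2^m)$ label vectors. The label vector of neuron $1$ is uniform on $\pmone^m$.
\end{proof}

Self-connections do not help a network that corrects single errors in one parallel round. In such a network, neuron $1$ returns $\xi_1^\mu$ for both values of $s_1$, so we may substitute $s_1=1$ and apply the same proof. Thus, for every degree, the capacity with error correction is exactly two patterns per weight.

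\appendix
\section{The Optimality Conditions}\label{app:opt}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Consider the strictly convex function
\[
\cL(t)=\frac{\|X^\top t\|^2}{2d}+r\sum_\mu\Big(\sqrt{1+t_\mu^2}-1\Big)-(r+1)\ip yt ,
\]
whose gradient is $\Psi(t)-(r+1)y$. Let $w_0$ and $z$ be given by the margin condition. Then $\|z-(r+1)y\|_\infty\le r-2$. Using~\eqref{eq:kashin} in the second step,
\begin{align*}
(r+1)\ip yt&\le\ip{w_0}{X^\top t}+\|Xw_0-z\|\,\|t\|+(r-2)\|t\|_1\\
&\le(2r+1)\|X^\top t\|+(r-1)\|t\|_1 .
\end{align*}
The middle term of $\cL$ is at least $r\|t\|_1-2rd$. Also, $(2r+1)\|X^\top t\|\le\|X^\top t\|^2/(4d)+(2r+1)^2d$. Therefore
\begin{equation}\label{eq:coercive}
\cL(t)\ge\frac{\|X^\top t\|^2}{4d}+\|t\|_1-Kd .
\end{equation}
So $\cL$ has a unique minimizer $t$, which is the unique solution of~\eqref{eq:kkt}. Since $\cL(t)\le\cL(0)=0$, we have $\|t\|_1\le Kd$, and $w=X^\top t/d$ has norm at most $2\sqrt K$.

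It remains to check that $w$ solves~\eqref{eq:rule}. Put $\sigma_\mu=\ip w{x_\mu}-(r+1)y_\mu$. In these terms the constraints are $|\sigma_\mu|\le r$, and the objective is $\frac d2\|w\|^2-\sum_\mu\sqrt{r^2-\sigma_\mu^2}$. By~\eqref{eq:kkt}, $\sigma_\mu=-rh(t_\mu)$, so $w$ is strictly feasible. The gradient of the objective at $w$ is
\[
dw+\sum_\mu\frac{\sigma_\mu}{\sqrt{r^2-\sigma_\mu^2}}\,x_\mu=X^\top t-\sum_\mu t_\mu x_\mu=0 .\qedhere
\]
\end{proof}

\noindent{\bf Computing the weights: }
The gradient of $\cL$ is $(C_0^2+r)$-Lipschitz. Gradient descent from $0$ with step size $1/(C_0^2+r)$ therefore stays in the convex set $\{\cL\le0\}$. By~\eqref{eq:coercive} and Lemma~\ref{lem:stable}, $\cL$ is $(1/C)$-strongly convex on this set, and $\cL(0)-\min\cL\le Kd$. After $C\log d$ steps the iterate $t'$ satisfies $\cL(t')-\cL(t)\le\frac1{32}$. Since $\cL(t')-\cL(t)\ge\|X^\top(t'-t)\|^2/(2d)$, the vector $X^\top t'/d$ is within $1/(4\sqrt d)$ of $w$.

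\end{document}
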